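# Four options and a geometric tail: optimal allocation of finite sampling capacity in accumulator models

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with limited time must decide how many options to examine, and how closely. We study this problem in the accumulator model of Ramírez-Ruiz and Moreno-Bote, where time is divided in advance among an unlimited supply of options with independent, identically distributed values. Numerical work suggested that a small capacity is best split evenly among five options. We optimize over all allocations, for any nondegenerate prior with a finite fourth moment, and find a different answer. Below a capacity that depends on the prior, every optimal allocation gives exactly equal times to four options, and these receive more than 97.5% of the total. At every capacity, the $n$th largest time is of order $4^{-n}$, and restricting sampling to $N$ options loses utility of order $4^{-N}$. The constants depend on the prior and the capacity, but the base does not. The rule of four rests on an extremal theorem: when a fixed total variance is divided among countably many independent centered Gaussians to maximize their expected supremum, exactly four of them receive the largest variance.

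## 1 Introduction

A laboratory that screens compounds often has to commit its effort before any result comes back. Examining many candidates makes it likely that a good one is included. Examining few makes it likely that the best of them is recognized. This is the breadth–depth dilemma [1]. People tend to resolve it by attending to a handful of alternatives [2, 3], and a central question is whether such narrow focus is optimal.

Ramírez-Ruiz and Moreno-Bote [4] posed this question for accumulators of noisy evidence that share an infinitely divisible sampling time. Among even allocations, their small-capacity expansion selects five options, whatever the prior. From simulations with Gaussian priors they concluded that even allocations are also best among all allocations. The unrestricted problem is infinite-dimensional and nonconcave, and it was left without a proof.

Related work does not identify the optimum either. Frazier and Powell [5] showed that concentrating a measurement budget on a subset of identical alternatives can beat spreading it over all of them. Paes Leme, Stein, Teng and Worah [6] studied the division of a fixed total variance among Gaussians to maximize their expected maximum, whose centered case is the small-capacity limit of our problem. They gave an approximation scheme and showed that small variances contribute little. Ambrus [7] solved the version with absolute values, where all positive variances at a critical point are equal and the maximum uses at most two variables. That equality of variances fails for the signed maximum, which is the one relevant to choice.

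Here we determine the structure of the unrestricted optimum for every nondegenerate prior with a finite fourth moment. At sufficiently small capacity, exactly four options share the longest sampling time. At every capacity, infinitely many options are sampled, with times of order $4^{-n}$. These results correct the description of the optimum in [4], while confirming its broader thesis that narrow focus is optimal at small capacity.

## 2 Results

### Multi-accumulator model

Options $i=1,2,\dots$ have independent drifts $\mu_i$, drawn from a known prior with mean $\mu_0$, variance $\sigma_0^2>0$ and a finite fourth moment. This assumption holds throughout. Each drift is observed in independent white noise of variance $\sigma^2$, and the total sampling time is $T$. As in [4], the capacity is $C=\sigma_0^2T/\sigma^2$. After shifting and rescaling drifts and time, we may take
$$
\mathbb E\mu_i=0,\qquad \mathbb E\mu_i^2=1,\qquad x_i(t)=\mu_it+B_i(t),
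$$
where the $B_i$ are independent standard Brownian motions and the available time is $C$.

An allocation is a sequence $t_1\ge t_2\ge\dots\ge0$ with $\sum_it_i\le C$, fixed before any observation. The agent observes each $x_i(t_i)$, computes the posterior means $X_i=\mathbb E[\mu_i\mid x_i(t_i)]$, and chooses the largest. Its expected utility is
$$
U(\mathbf t)=\mathbb E\sup_iX_i .
$$
Let $U^*$ be the supremum of $U$, and $U_N$ its supremum over allocations with at most $N$ positive times.

This definition lets the agent choose an unsampled option, which has value $0$. The main convention in [4] forbids that choice. Forbidding it cannot increase utility, and it changes nothing when infinitely many options are sampled. By Theorem 3 below, the two conventions therefore have the same optimal allocations.

### Small capacity reduces to a Gaussian extremal problem

After a short observation, the posterior mean is nearly Gaussian with variance $t_i$. For independent standard normals $Z_i$, define
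$$
J(\mathbf v)=\mathbb E\sup_i\sqrt{v_i}\,Z_i,\qquad
J^*=\max\Big\{J(\mathbf v):v_1\ge v_2\ge\dots\ge0,\ \sum_iv_i\le1\Big\}.
$$
We show in Sec. 4.2 that the maximum exists and that, uniformly over allocations,
$$
U(\mathbf t)=\sqrt C\,\big[J(\mathbf t/C)+o(1)\big]\qquad(C\to0).\tag{1}
$$

**Theorem 1.** *We have $0.5244<J^*<0.5249$, and every maximizer satisfies*
$$
v_1=v_2=v_3=v_4>10\,v_5,\qquad v_1+v_2+v_3+v_4>0.975 .
$$

Five equal variances give $0.5201$, or $0.5231$ if an unsampled option may be chosen. The objective is thus very flat, and a proof must separate nearly tied configurations in infinitely many dimensions.

We do this with an identity that writes the shortfall of any configuration as a sum of nonnegative penalties. There is one penalty for each option and one for the distribution of the maximum (Sec. 4.3). The penalties exclude intermediate variances and force exactly four large ones (Sec. 4.4). A comparison of marginal utilities then shows that these four are equal (Sec. 4.5). The only numerical inputs are values of standard functions and a short list of one-dimensional integrals.

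### Exactly four options share a small capacity

The equality in Theorem 1 survives at positive capacity, even for skewed or discrete priors.

**Theorem 2.** *For every nondegenerate prior with a finite fourth moment, there is $C_0>0$ such that, if $0<C<C_0$, every optimal allocation satisfies*
$$
t_1=t_2=t_3=t_4>10\,t_5,\qquad t_1+t_2+t_3+t_4>0.975\,C .
$$
*Moreover, $U^*=(J^*+o(1))\sqrt C$ as $C\to0$.*

Equation (1) alone gives only approximate equality of the four times. Exact equality follows from the convergence of second derivatives (Sec. 4.6).

### Sampling times decay geometrically at every capacity

The times given to the less favored options obey a law that requires no limit in $C$.

**Theorem 3.** *For every nondegenerate prior with a finite fourth moment and every $C>0$, optimal allocations exist and use the whole capacity. There is a constant $K$, depending only on the prior and $C$, such that for every optimal allocation and all $n,N\ge1$,*
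$$
K^{-1}4^{-n}\le t_n\le K4^{-n},\qquad K^{-1}4^{-N}\le U^*-U_N\le K4^{-N}.
$$
*Consequently, if each sampled option also carries a cost $\gamma$, the optimal number of sampled options is $\log_4(1/\gamma)+O(1)$ as $\gamma\to0$.*

The base has a simple interpretation. A briefly sampled option looks worse than the prior mean about half of the time, so the first $n$ options all disappoint with probability of order $2^{-n}$. On that event, another option sampled for time $t$ adds a value of order $\sqrt t$. Balancing $2^{-n}\sqrt t$ against an opportunity cost proportional to $t$ gives $t$ of order $4^{-n}$. The proof, in Sec. 4.7, must also exclude large clusters of similar times.

## 3 Discussion

At small capacity, the optimal policy has a focus of four equally sampled options and a periphery that takes less than 2.5% of the time. The periphery is insurance against the event that everything in the focus looks poor. An even allocation can buy this insurance only at the price of a full share, which helps explain why restricting to even allocations favors five options. The utility lost by that restriction is below 1% in the limit, so even sampling remains a very good heuristic. Its resemblance to the optimum in value hides a different structure.

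Theorem 3 also connects capacity models with cost models of consideration sets [3]. For a fixed prior and capacity, the number of options worth considering grows only logarithmically as the cost per option vanishes. Small consideration sets therefore do not require finely tuned costs.

Our results concern allocations fixed in advance among initially identical options. We do not give an explicit value of $C_0$, prove uniqueness of the optimum, or show that $t_{n+1}/t_n$ converges. The exact size of the focus at intermediate capacities also remains open.

## References

1. R. Moreno-Bote, J. Ramírez-Ruiz, J. Drugowitsch and B. Y. Hayden. Heuristics and optimal solutions to the breadth–depth dilemma. *PNAS* 117, 2020.
2. J. W. Payne. Task complexity and contingent processing in decision making. *Organizational Behavior and Human Performance* 16, 1976.
3. J. R. Hauser and B. Wernerfelt. An evaluation cost model of consideration sets. *Journal of Consumer Research* 16, 1990.
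4. J. Ramírez-Ruiz and R. Moreno-Bote. Optimal allocation of finite sampling capacity in accumulator models of multi-alternative decision making. arXiv:2102.01597, 2021.
5. P. I. Frazier and W. B. Powell. Paradoxes in learning and the marginal value of information. *Decision Analysis* 7, 2010.
6. R. Paes Leme, C. Stein, Y. Teng and P. Worah. Allocating variance to maximize expectation. arXiv:2502.18463, 2025.
7. G. Ambrus. Extremal cross-polytopes and Gaussian vectors. arXiv:1208.5923, 2012.
8. R. S. Liptser and A. N. Shiryaev. *Statistics of Random Processes I*, 2nd ed., Chapters 7–8. Springer, 2001.
9. J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12, 1960.

## 4 Methods

We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The constant $K$ may change from line to line and depends only on the prior and $C$.

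### 4.1 Posterior mean of a single accumulator

In this section $X_t$ is the posterior mean after time $t$, and $F_t$ is its distribution function. Put $z=x(t)/\sqrt t$ and $\zeta=z-\mu\sqrt t$. The density of $z$ is $f=\mathbb E_\mu\phi(\zeta)$, and posterior expectations are $\langle g\rangle=\mathbb E_\mu[g\,\phi(\zeta)]/f$. Write
$$
y=\langle\mu\rangle,\qquad u=\mu-y,\qquad V=\langle u^2\rangle .
$$
Then $dy/dz=\sqrt t\,V>0$, as in [4, Sec. 4.1]. The range of $y$ is the interior $I$ of the convex hull of the prior's support, and $0\in I$. By dominated convergence,
$$
f\to\phi(z),\qquad V\to1,\qquad y/\sqrt t\to z\qquad(t\to0),\tag{2}
$$
locally uniformly in $z$.

**Lemma 1.** *The following hold for $0<t\le C$.*

*(a) $\mathbb EX_t^2\le Kt$, and the variables $X_t^2/t$ are uniformly integrable. There is a coupling with a standard normal $Z$ such that $\mathbb E(X_t-\sqrt tZ)^2=o(t)$ as $t\to0$.*

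*(b) $F_t(0)\ge1/K$, and $|F_t(y)-\frac12|\le K(\sqrt t+y/\sqrt t)$ for $y\ge0$.*

*(c) The function $k(t,y)=\partial_t\,\mathbb E(X_t-y)^+$ equals $fV/(2\sqrt t)$ for $y\in I$ and vanishes otherwise. It is continuous and positive for $y\in I$, and $k\le1/\sqrt t$.*

*(d) As $t\to0$, its partial derivatives satisfy*
$$
t^{3/2}k_t(t,\sqrt t\,w)\to\tfrac14(w^2-1)\phi(w),\qquad t\,k_y(t,\sqrt t\,w)\to-\tfrac12w\phi(w).
$$
*The first convergence is bounded and locally uniform. The second holds in $L^2(dw)$.*

*Proof.* (a) The filtering equation [8] states that $X_t=\int_0^tV_s\,d\bar B_s$, where $V_s$ is the posterior variance and $\bar B_t=x(t)-\int_0^tX_s\,ds$ is a Brownian motion. The variables $V_s^2\le\langle\mu^4\rangle$ are uniformly integrable, and $V_s\to1$ in probability by (2). Hence $\mathbb EX_t^2\le t\,\mathbb E\mu^4$ and
$$
\mathbb E(X_t-\bar B_t)^2=\int_0^t\mathbb E(V_s-1)^2ds=o(t).
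$$
Uniform integrability follows from this coupling as $t\to0$, and from $X_t^2\le\langle\mu^2\rangle$ for $t$ bounded away from $0$.

(b) At $z=0$ we have $fy=\mathbb E_\mu[\mu(\phi(\mu\sqrt t)-\phi(0))]=O(t)$. For small $t$, also $dy/dz\ge\sqrt t/2$ on $|z|\le1$. A value $y\in[0,\sqrt t/4]$ is therefore attained at a point $z_y$ with $|z_y|\le K\sqrt t+2y/\sqrt t$. The second claim follows from $F_t(y)=\mathbb E_\mu\Phi(z_y-\mu\sqrt t)$, and it is trivial for larger $y$ or $t$. The first claim holds because $F_t(0)$ is continuous, positive, and tends to $1/2$.

(c) For $y\in I$,
$$
\mathbb E(X_t-y)^+=\max_z\mathbb E_\mu\big[(\mu-y)(1-\Phi(z-\mu\sqrt t))\big],
$$
with the maximum at $z_y$. Differentiation gives $k=f\langle u\mu\rangle/(2\sqrt t)=fV/(2\sqrt t)$. Also $fV\le f\langle\mu^2\rangle\le\phi(0)$. For $y\notin I$ the expectation does not depend on $t$.

(d) At fixed $y$, the relation $\mathbb E_\mu[u\phi(\zeta)]=0$ shows that $x=\sqrt t\,z_y$ has derivative $dx/dt=y+\langle u^3\rangle/(2V)$. Differentiating $2k=t^{-1/2}\mathbb E_\mu[u^2\phi(\zeta)]$ gives
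$$
2t^{3/2}k_t=f\Big[\tfrac12\langle u^2(\zeta^2-1)\rangle+\sqrt t\Big(\langle u^3\zeta\rangle-\frac{\langle u^3\rangle\langle u^2\zeta\rangle}{2V}\Big)\Big],\qquad
2t\,k_y=-\frac{f\langle u^2\zeta\rangle}{V}.
$$
We have $f\langle u^4\rangle\le16f\langle\mu^4\rangle\le K$, and $f\langle|\zeta|^q\rangle$ is bounded for each $q\ge0$. By Hölder's inequality, $f\langle|u|^m|\zeta|^q\rangle$ is bounded for $m\le3$. The Cauchy–Schwarz inequality gives
$$
\langle u^3\rangle^2\le V\langle u^4\rangle,\qquad\langle u^2\zeta\rangle^2\le V\langle u^2\zeta^2\rangle .
$$
Thus $t^{3/2}k_t$ is bounded. Since $dw=V\,dz$, we also get $(t\,k_y)^2\,dw\le Kf\,dz$. Both limits hold locally uniformly by (2) and dominated convergence. The laws of $z$ are tight, so the last bound upgrades the second limit to $L^2$. ∎

### 4.2 Existence of optima and the small-capacity limit

The set of allocations is compact under coordinatewise convergence. For $\eta>0$,
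$$
\mathbb E\sup_{i>n}X_i^+\le\eta+\frac1\eta\sum_{i>n}\mathbb E[X_i^2;X_i>\eta]
\le\eta+\frac C\eta\sup_{0<t\le t_{n+1}}\mathbb E[X_t^2/t;\,X_t>\eta].\tag{3}
$$
By Lemma 1(a), the last supremum tends to zero with $t_{n+1}$, and $t_{n+1}\le C/(n+1)$. So $U$ is a uniform limit of the continuous functions $\mathbb E\max(0,X_1,\dots,X_n)$. Hence $U^*$ and $U_N$ are attained. The same argument applies to $J$.

Coupling each option independently as in Lemma 1(a) gives
$$
|U(\mathbf t)-J(\mathbf t)|\le\Big(\sum_i\mathbb E(X_i-\sqrt{t_i}Z_i)^2\Big)^{1/2}=o(\sqrt C),
$$
which is Eq. (1).

### 4.3 A dual bound that excludes intermediate variances

Let $\psi=-\ln\Phi$. The Gaussian supremum has distribution function
$$
F(y)=\exp\Big(-\sum_i\psi(y/\sqrt{v_i})\Big),\qquad y>0,
$$
and $J=\int_0^\infty(1-F)\,dy$. Thus $J$ is concave in the counting measure of the variances. We use a tangent bound in that measure, in the spirit of the equivalence theorem of optimal design [9].

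Set $\beta=0.12691$ and $H(y)=\sum_jh_j(y-y_j)^+$, where
$$
(y_j)=(0,\ 0.6,\ 1.5,\ 2.1,\ 2.9),\qquad(h_j)=(0.425,\ 0.135,\ -0.265,\ -0.215,\ -0.08).
$$
This is a piecewise linear distribution function, with values $0,\ 0.255,\ 0.759,\ 0.936,\ 1$ at its knots. Define
$$
D(v)=\beta v-\int_0^\infty H(y)\psi(y/\sqrt v)\,dy,\qquad D(0)=0,\qquad\delta=\ln(H/F).
$$
Integrating $1-F=(1-H+H\ln H)-H\ln F-H(e^{-\delta}-1+\delta)$ gives
$$
J(\mathbf v)-\beta\sum_iv_i=A-\sum_iD(v_i)-\int_0^\infty H\,(e^{-\delta}-1+\delta)\,dy,\tag{4}
$$
where
$$
A=\int_0^\infty(1-H+H\ln H)\,dy<0.542605 .
$$
The value of $A$ follows, piece by piece, from the primitive $x-\frac34x^2+\frac12x^2\ln x$ of $1-x+x\ln x$.

**Lemma 2.** *We have $D(v)\ge0.008\,v$ for $v\le1/9$, and $D(v)\ge0.004\,(v-1)^2$ for $25/49\le v\le25/16$. For all other $v$, $D(v)>0.00083$.*

*Proof.* Put $\tau=v^{-1/2}$ and $P(z)=\int_z^\infty(s-z)\psi(s)\,ds$. Then
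$$
d(\tau):=\frac{D(v)}v=\beta-\sum_jh_jP(y_j\tau).
$$
We use the following values, each with error below $10^{-6}$. They can be reproduced by quadrature or from the series $\psi=\sum_{m\ge1}(1-\Phi)^m/m$.

| $z$ | $P(z)$ | $-P'(z)$ |
|---|---|---|
| 0 | 0.278050 | |
| 0.6 | 0.090860 | 0.183598 |
| 0.84 | 0.055036 | |
| 1.5 | 0.011540 | 0.029848 |
| 1.8 | 0.005144 | |
| 2.1 | 0.002146 | 0.006499 |
| 2.9 | 0.000148 | 0.000542 |
| 2.94 | 0.000127 | |

They give
$$
2\cdot10^{-6}<d(1)<6\cdot10^{-6},\qquad|d'(1)|<6\cdot10^{-5},\qquad d(1.4)>0.0019 .
$$
The second derivative is explicit:
$$
d''(\tau)=-0.0486\,\psi(0.6\tau)+0.59625\,\psi(1.5\tau)+0.94815\,\psi(2.1\tau)+0.6728\,\psi(2.9\tau).
$$
At $\tau=1.1,\ 1.2,\ 1.3,\ 1.4$ it equals $0.02640,\ 0.01450,\ 0.00659,\ 0.00145$, with errors below $10^{-5}$.

We need two facts about its shape. Let $r=\phi/\Phi=-\psi'$, so that $\psi''=r(z+r)\in(0,1)$.

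First, $(\ln r)''=\psi''-1<0$. So $r$ is log-concave, and so is its tail integral $\psi$. It follows that $zr/\psi$ increases on $z\ge0$, and that $\psi(y\tau)/\psi(0.6\tau)$ decreases in $\tau$ for $y>0.6$. Hence $d''/\psi(0.6\tau)$ is decreasing. Therefore *$d''$ decreases while it is positive, and stays negative once it becomes negative.*

Second, $\psi''(z)\ge\phi(z)(z+\phi(z))\ge\phi(1.95)\phi(0)>0.023$ on $[0,1.95]$. For $\tau\le1.3$ this gives $d''''>-0.0175+1.34\cdot0.023>0$. Therefore *$d''$ is convex on $(0,1.3]$.*

The middle claim of the lemma says that $g(\tau)=d(\tau)-0.004(\tau-1/\tau)^2$ is nonnegative on $[0.8,1.4]$. We treat five ranges of $\tau$.

*Range $[0.8,1.3]$.* Write $\tau=1+w$. Convexity and the values at $1.1$ and $1.2$ give $d''(s)\ge0.0263+0.117(1.1-s)$ for $s\le1.1$. Jensen's inequality in the integral form of Taylor's remainder yields
$$
d(1+w)-d(1)-d'(1)w\ge\tfrac12w^2d''(1+w/3)\ge w^2(0.019-0.0195w).
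$$
The function $0.019-0.0195w-0.004\big(1+\frac1{1+w}\big)^2$ is concave and exceeds $0.0006$ at $w=-0.2$ and $w=0.3$. Thus
$$
g(1+w)\ge2\cdot10^{-6}-6\cdot10^{-5}|w|+6\cdot10^{-4}w^2>0 .
$$

*Range $[1.3,1.4]$.* Here $g''\le d''-0.008<0$, and $g$ is positive at both ends.

*Range $[3,\infty)$.* Here $d\ge\beta-0.425P(0)-0.135P(1.8)>0.008$.

*Range $[1.4,3]$.* Here $d''<0.0015$. So $d-0.00083\,\tau^2$ is concave, and it is positive at both ends.

*Range $(0,0.8]$.* The function $d$ is convex on $(0,1]$, and $d(0.8)\ge0.00081>d(1)$. So $d(\tau)\ge0.00081$ and $D=d/\tau^2>0.0012$. ∎

All penalties in (4) are therefore nonnegative. For a lower bound on $J^*$, take four variances equal to $1$ and three equal to $0.12^2$. Their total is $4.0432$, and
$$
J=\int_0^\infty\big[1-\Phi(y)^4\Phi(y/0.12)^3\big]dy>1.05452 .
$$
Here $\int_0^\infty(1-\Phi^4)=\frac1{2\sqrt{2\pi}}+\frac3{2\sqrt\pi}=1.045755\ldots$, and the three small variances add $0.008769\ldots$. Hence $(J^*)^2>0.27503$.

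Take any maximizer. By homogeneity its variances sum to $1$. Rescale it so that
$$
S:=\sum_iv_i=\frac{(J^*)^2}{4\beta^2}>4.269 .
$$
The left side of (4) is then $(J^*)^2/(4\beta)>0.54178$. This gives $(J^*)^2\le4\beta A<0.27545$, which proves the bounds on $J^*$ in Theorem 1. It also gives
$$
\sum_iD(v_i)+\int_0^\infty H\,(e^{-\delta}-1+\delta)\,dy<0.00083 .\tag{5}
$$

### 4.4 Exactly four variances are large

By (5) and Lemma 2, each variance of the rescaled maximizer is either *small*, at most $1/9$, or *large*, in $[25/49,25/16]$. Let $M$ be the number of large variances and $R$ the sum of the small ones. Then
$$
\sum_{i\le M}(v_i-1)^2+2R<0.2075,\qquad\text{so}\qquad R<0.104 .\tag{6}
$$

If $M\le3$, then $\sum_{i\le M}(v_i-1)=S-R-M>1.16$. By the Cauchy–Schwarz inequality, this contradicts (6).

Suppose that $M\ge5$, and let $q$ be the average of $(v_i-1)^2$ over $i\le5$. The sum in (5) is at least $0.02q$. We bound the integral from below using three elementary inequalities:
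$$
v^{-1/2}\le1.09+2(v-1)^2\quad(v\ge\tfrac12),
$$
$$
\psi(z)\ge0.6472-0.5619z\quad(z\ge0),
$$
$$
e^{-\delta}-1+\delta\ge0.2\,\delta-0.0215 .
$$
The first follows from the chord bound $v^{-1/2}\le1+0.83(1-v)$ on $[\frac12,1]$. The other two follow from tangents, at $z=0.4$ and at $e^{-\delta}=0.8$.

The measure $H(y)\,dy$ on $[0.2,0.5]$ has mass $0.044625$. After normalization, the mean of $y$ is $13/35$ and the mean of $\ln H$ exceeds $-1.8743$. Since $\delta\ge\ln H+\sum_{i\le5}\psi(y/\sqrt{v_i})$, the mean of $\delta$ is at least
$$
-1.8743+5\Big[0.6472-0.5619\cdot\tfrac{13}{35}(1.09+2q)\Big]\ge0.224-2.09q .
$$
The integral in (5) is thus at least
$$
0.044625\,\big[0.2(0.224-2.09q)-0.0215\big]>0.001-0.02q .
$$
The left side of (5) would then exceed $0.001$, a contradiction. Hence $M=4$.

It follows that $v_1\ge(S-R)/4>1.041$, and so
$$
R<v_1/10,\qquad R<0.025\,S .\tag{7}
$$
We also need the large variances to be comparable. From (6) and $\sum_{i\le4}(v_i-1)>0.269-R$,
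$$
\sum_{i\le4}(v_i-1.06)^2<0.2075-2R-0.12(0.269-R)+0.0144<0.19 .
$$
Let $\lambda=v_4/v_1$. The squared distance from $(1.06,1.06)$ to the line through the origin and $(v_1,v_4)$ is $1.06^2(1-\lambda)^2/(1+\lambda^2)$. This is below $0.19$, which forces $\lambda>0.53$. Therefore
$$
\tfrac12\ln(v_1/v_4)<0.32 .\tag{8}
$$

### 4.5 The four large variances are equal

We compare two partial derivatives after an integration by parts, as Ambrus [7] does. In our problem the resulting integrand changes sign, so a quantitative estimate is needed.

**Lemma 3.** *Suppose that $v_2,v_3\in[v_4,v_1]$, that $\rho=\frac12\ln(v_1/v_4)\in[0,0.32]$, and that $\sum_{i\ge5}v_i\le v_1/10$. Then*
$$
\frac{\partial J}{\partial v_4}-\frac{\partial J}{\partial v_1}\ge\frac{0.001\,\rho}{\sqrt{v_1}} .
$$

*Proof.* By scaling, take $(v_1,v_2,v_3,v_4)=(1,c^2,\tilde c^2,b^2)$, where $b=e^{-\rho}>0.726$. Write $\Phi_b(y)=\Phi(y/b)$ and $\phi_b=\Phi_b'$, and set
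$$
W=\phi\,\Phi_b-\phi_b\,\Phi,\qquad\Theta(y)=\prod_{i\ge5}\Phi(y/\sqrt{v_i}).
$$
Then $W'=y\,[b^{-2}\phi_b\Phi-\phi\Phi_b]$. Differentiating $J$ and integrating by parts gives
$$
2\Big(\frac{\partial J}{\partial v_4}-\frac{\partial J}{\partial v_1}\Big)
=\int_0^\infty\Phi_c\Phi_{\tilde c}\,\Theta\,W'
=-\frac{W(0)}4-\int_0^\infty W\,(\Phi_c\Phi_{\tilde c})'-\int_0^\infty\Phi_c\Phi_{\tilde c}(1-\Theta)W' .\tag{9}
$$

*First term.* It equals $(e^\rho-1)/(8\sqrt{2\pi})$, which is at least $\rho\,(0.0498+0.0249\rho)$.

*Second term.* The trivariate normal orthant formula gives
$$
\Omega(\alpha,\gamma):=\int_0^\infty\Phi(\alpha z)\Phi(\gamma z)\phi(z)\,dz
=\frac18+\frac1{4\pi}\Big[\arctan\alpha+\arctan\gamma+\arcsin\frac{\alpha\gamma}{\sqrt{(1+\alpha^2)(1+\gamma^2)}}\Big].
$$
On $[\frac12,1]^2$ we have $\Omega\ge\Omega(\frac12,\frac12)>0.214$ and
$$
\alpha\,\partial_\alpha\Omega=\frac{\alpha}{4\pi(1+\alpha^2)}\Big(1+\frac{\gamma}{\sqrt{1+\alpha^2+\gamma^2}}\Big)\le\frac{1+1/\sqrt2}{8\pi}<0.068 .
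$$
The same bound holds for $\gamma\,\partial_\gamma\Omega$.

For $a\in\{1,b\}$, we have $\phi_a\phi_c=\nu_a\phi_{s_a}$, where $\nu_a=[2\pi(a^2+c^2)]^{-1/2}$ and $s_a=ac/\sqrt{a^2+c^2}$. Thus
$$
\int_0^\infty W\phi_c\Phi_{\tilde c}=\nu_1\,\Omega(s_1/b,\ s_1/\tilde c)-\nu_b\,\Omega(s_b,\ s_b/\tilde c).
$$
All four arguments lie in $[\frac12,1]$, because $b/\sqrt2\le s_b\le s_1\le1/\sqrt2<b$. Put
$$
\theta=\ln\frac{\nu_b}{\nu_1}\ge\frac12\ln\frac2{1+b^2}=\frac\rho2-\frac12\ln\cosh\rho\ge\frac\rho2-\frac{\rho^2}4 .
$$
The logarithms of the first arguments of $\Omega$ differ by $2\rho-\theta$, and those of the second by $\rho-\theta$. Since $\nu_1<0.323$,
$$
\int_0^\infty W\phi_c\Phi_{\tilde c}\le\nu_1\big[0.068(3\rho-2\theta)-0.214\,\theta\big]\le0.323\,\rho\,(0.029+0.0875\rho).
$$
The same holds with $c$ and $\tilde c$ exchanged. So $\int_0^\infty W(\Phi_c\Phi_{\tilde c})'\le\rho\,(0.0188+0.0566\rho)$.

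*Third term.* We have $W'\le y\,\Phi(y)\phi(y/b)(b^{-3}-1)$ and $\Phi_c\Phi_{\tilde c}\Phi\le\Phi_b^3$. The log-concave function $\Phi^3\phi$ has maximum $0.1447\ldots$, attained near $0.936$. A union bound gives $\int_0^\infty y(1-\Theta)\,dy\le\frac14\sum_{i\ge5}v_i\le\frac1{40}$. So the last integral in (9) is at most
$$
\frac{0.145}{40}(e^{3\rho}-1)\le0.0183\,\rho .
$$

Altogether, (9) is at least $\rho\,(0.0127-0.0317\rho)\ge0.002\rho$. ∎

At a maximizer the two partial derivatives are equal, and Lemma 3 applies by (7) and (8). Hence $v_1=v_4$. With (7), this completes the proof of Theorem 1.

### 4.6 Exact equality at positive capacity

Equation (1) gives $U^*=(J^*+o(1))\sqrt C$. Take any sequence of capacities tending to zero, with optimal allocations $\mathbf t$. By compactness, (1) and the continuity of $J$, a subsequence of $\mathbf t/C$ converges coordinatewise to a maximizer $\mathbf v$ of $J$. Theorem 1 then gives the strict inequalities of Theorem 2 for all small $C$.

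It remains to exclude such a sequence with $t_1>t_4$ throughout. Put $m=(t_1+t_4)/2$, and extend $U$ symmetrically to unsorted sequences. Define
$$
g_C(s)=C^{-1/2}\,U(m+Cs,\ t_2,\ t_3,\ m-Cs,\ t_5,\dots),\qquad
g_0(s)=J(v_1+s,\ v_2,\ v_3,\ v_4-s,\ v_5,\dots).
$$
Let $Y\ge0$ be the supremum of the posterior means of all options other than $1$ and $4$, and let $G$ be its distribution function. Then $U=\int_0^\infty(1-F_{t_1}F_{t_4}G)\,dy$ and $\partial_tF_t=k_y$. It follows that
$$
\frac{\partial^2U}{\partial t_1^2}=\mathbb E\,k_t\big(t_1,\max(X_4,Y)\big),\qquad
\frac{\partial^2U}{\partial t_1\partial t_4}=-\int_0^\infty k_y(t_1,y)\,k_y(t_4,y)\,G(y)\,dy,\tag{10}
$$
and symmetrically for $t_4$. The bounds in the proof of Lemma 1(d) justify these differentiations and show that the derivatives are continuous. The same formulas hold for $J$, with the Gaussian limits in Lemma 1(d) in place of the rescaled $k_t$ and $k_y$.

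The function $g_C$ is even and has an interior maximum at $(t_1-t_4)/(2C)$. This point is positive and tends to zero. By Rolle's theorem, $g_C''(s_C)=0$ for some $s_C\to0$.

By (3) and the coupling, $Y/\sqrt C$ converges in distribution to its Gaussian counterpart for $\mathbf v$. Lemma 1(d) and (10) therefore give $g_C''(s_C)\to g_0''(0)$. But Lemma 3, applied for small $s>0$, gives
$$
g_0'(s)\le-\frac{0.0005}{\sqrt{v_1+s}}\,\ln\frac{v_1+s}{v_1-s}.
$$
So $g_0''(0)<0$, a contradiction. This proves Theorem 2.

### 4.7 Geometric decay of sampling times

Fix $1\le N\le\infty$, with $U_\infty=U^*$. Let $\mathbf t$ attain $U_N$, and put
$$
\varepsilon=U^*-U_N,\qquad a_i=\sqrt{t_i},\qquad F=\prod_iF_{t_i}.
$$
No constant below depends on $N$ or on the choice of $\mathbf t$. Lemma 1(a,b) and Chebyshev's inequality give
$$
F_t(0)\ge\tfrac12e^{-K\sqrt t},\qquad-\ln F_t(y)\le Kt/y^2\quad(y>0).\tag{11}
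$$

**The price of time.** Since $U_N\ge U_1>0$, Eq. (3) with $n=0$ gives $t_1\ge t_*$ for a constant $t_*>0$. Suppose the first option has time $s\in[t_*/2,C]$. Its marginal utility is $\mathbb E\,k(s,Y)$, where $Y\ge0$ is the best competing value. By Lemma 1(c), this is at most $K$ for any competitors.

It is also at least $1/K$ when the competitors form a subfamily of those in $\mathbf t$. Indeed, fix a positive $y_0\in I$. Then $k$ is bounded below on $[t_*/2,C]\times[0,y_0]$, and $\mathbb P(Y\le y_0)\ge e^{-KC/y_0^2}$ by (11). In particular, $\mathbf t$ uses the whole capacity.

**Adding an option.** For small $y>0$, add an option with time $y^2$ and then deduct that time from the first option. The addition gains at least $F(y)\,\mathbb E(X_{y^2}-y)^+$. This is at least $yF(y)/20$, by Lemma 1(a) and $\mathbb E(Z-1)^+>0.08$. The deduction loses at most $Ky^2$, and the net gain cannot exceed $\varepsilon$. So $F(y)\le K(y+\varepsilon/y)$. Since $F$ is increasing and at most $1$,
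$$
F(y)\le K(y+\sqrt\varepsilon)\qquad(y\ge0).\tag{12}
$$

**Removing an option.** Let $a_*$ be a small constant with $a_*^2\le t_*/2$. Consider an index $n$ with $a_n>0$ and $\sqrt\varepsilon\le a_n\le a_*$. Removing option $n$ loses $\int_0^\infty(F/F_{t_n})\,\mathbb P(X_n>y)\,dy$. Giving its time to the first option gains at least $t_n/K$. By optimality and Lemma 1(b),
$$
t_n/K\le\int_0^\infty F(y)\,\mathbb P(X_n>y)\,dy .
$$
For $L\ge1$, Eq. (12) bounds the part of this integral above $La_n$ by $K\,\mathbb E[X_n^2;X_n>La_n]$. By uniform integrability, we can fix $L$, independently of $a_*$, so that this is at most half of the left side. The remaining part is at most $La_nF(La_n)$. Together with (12), this yields
$$
a_n/K\le F(La_n)\le F(2La_n)\le Ka_n .\tag{13}
$$

**Excluding clusters.** Suppose $a_i\in[a_n/2,a_n]$. If $a_*$ is small enough, Lemma 1(a) gives $\mathbb P(La_n<X_i\le2La_n)\ge\eta$ for a constant $\eta>0$. Each such $i$ contributes a factor of at most $1-\eta$ to $F(La_n)/F(2La_n)$, and all other factors are at most $1$. By (13), the number of such $i$ is bounded.

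Also, at most $C/a_*^2$ of the $a_i$ exceed $a_*$. Hence there is a constant integer $\ell$ such that
$$
a_{i+\ell}\le\max(a_i/2,\sqrt\varepsilon)\qquad\text{for all }i.\tag{14}
$$

**The unrestricted optimum.** Let $N=\infty$, so that $\varepsilon=0$. Then (12) gives $F(0)=0$, and (11) shows that infinitely many times are positive. By (14), the three sums
$$
\sum_ia_i,\qquad\sum_{i\le n}\frac{a_n}{a_i},\qquad\sum_{i>n}\frac{a_i^2}{a_n^2}
$$
are bounded uniformly in $n$. Lemma 1(b) and (11) now give
$$
\frac{2^{-n}}K\le\prod_{i\le n}F_{t_i}(La_n)\le K2^{-n},\qquad\prod_{i>n}F_{t_i}(y)\ge\frac1K\quad(y\ge a_n).\tag{15}
$$
Comparing (15) with (13) gives $K^{-1}2^{-n}\le a_n\le K2^{-n}$ whenever $a_n\le a_*$. The boundedly many other indices are absorbed into $K$. This proves the bounds on $t_n$.

**The loss from sampling $N$ options.** Truncate the unrestricted optimum after $N$ terms. By (12) and (15), $\prod_{i\le N}F_{t_i}(y)\le K(y+a_N)$ for $y\ge0$. Therefore
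$$
U^*-U_N\le K\sum_{i>N}\int_0^\infty(y+a_N)\,\mathbb P(X_i>y)\,dy\le K\sum_{i>N}(a_i^2+a_Na_i)\le K4^{-N}.
$$
For the converse, let $\mathbf t$ attain $U_N$ with $N$ finite. By (14) and the bound just proved, $\sum_ia_i\le K+N\sqrt\varepsilon\le K$. Equations (11) and (12) then give
$$
2^{-N}/K\le F(0)\le K\sqrt\varepsilon,
$$
so $\varepsilon\ge4^{-N}/K$.

**A cost per option.** Let $N$ maximize $U_N-\gamma N$ for small $\gamma$, and put $N_0=\lceil\log_4(1/\gamma)\rceil$. Comparison with $N_0$ gives
$$
K^{-1}4^{N_0-N}+N-N_0\le K .
$$
Hence $|N-N_0|$ is bounded. This completes the proof of Theorem 3. ∎
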